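# Wide Neural Networks Become Interpolating Kernel Methods at Every Initialization Scale: The Exact Size of the Initialization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network (NN) trained to zero loss is approximately the sum of a minimum-norm kernel interpolant and a random function inherited from its initialization. The second part is known to be small when the initialization scale $\sigma$ is small. In this paper we determine its size at every scale. Consider $L$ hidden layers and $N$ inputs drawn from any atomless distribution $P$ on a $k$-dimensional manifold, $k\ge4$. We prove that, at sufficiently large width,

$$\frac{N^{3/k}}{\sigma^{2L+2}}\,\|f^{\rm NN}-f^{\rm int}\|_{L^2(P)}^2\longrightarrow\int\kappa\,p^{1-3/k}\quad\text{in probability.}$$

Here $p$ is the density of the absolutely continuous part of $P$, and no regularity or bound on $p$ is assumed. For normalized inputs, $\kappa$ is an explicit function of the architecture times a constant depending only on $k$.

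We draw two consequences: (a) the network approaches the kernel method on test data without any shrinking of the initialization; (b) for arbitrary labels, its test loss is asymptotically the kernel test loss plus an explicit term. We also obtain the limit law of the bias at a test point, and a finite-sample bound that needs no manifold structure.

## 1 Introduction

An overparametrized network can fit its training set in many ways, so its test performance depends on which fit gradient descent (GD) selects. At large width, training is governed by the neural tangent kernel (NTK) of Jacot et al. (2018). This ties networks to the interpolating kernel methods of Belkin et al. (2018).

The paper *Wide Neural Networks are Interpolating Kernel Methods* (Anonymous; henceforth [WNN]) examines the role of initialization in this link. Its main theorem states that, with probability $1-\delta$,

$$|f^{\rm NN}(x^*)-f^{\rm int}_\Phi(x^*)|\le \sigma^L/\sqrt\delta+O(m^{-1/2}),\tag{1}$$

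where $m$ is the width and $f^{\rm int}_\Phi$ is the minimum-norm NTK interpolant. The first term bounds the *initialization bias*. It does not involve the data, and at the usual scale $\sigma^2=2$ it is not small.

Two questions remain. How large is the bias for a given architecture, input distribution and sample size? And how much does it add to the test loss?

### 1.1 Our Contributions

First, we replace the first term of (1), at a test point drawn from the input distribution, by

$$C\sigma^{L+1}N^{-3/(2k)}/\sqrt\delta .$$

The exponent $L+1$ counts the weight layers. The bound holds for every atomless distribution whose support has covering numbers $O(t^{-k})$ with $k>3$.

Second, and mainly, we turn this inequality into an asymptotic equality for data on a $C^1$ manifold (Thm. 2). The squared bias, averaged over test inputs and rescaled, converges to a deterministic limit for a single sample and a single initialization. In input dimension $d\ge4$ this covers every atomless distribution on the ball.

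Third, we make the dependence on depth and density explicit (Thm. 3) and derive an asymptotic identity for the test loss (Thm. 4).

The results hold for discrete GD on all layers, at widths polynomial in $N$, the inverse separation of the inputs and the rescaled label size. We do not improve the second term of (1). In [WNN] that term is imported from Lee et al. (2019), whose theorem assumes an activation with Lipschitz derivative. We prove a ReLU remainder of order $m^{-1/6}$ up to logarithms, which suffices here.

### 1.2 Notation

Let $B$ be the closed unit ball of $\mathbb R^d$. The training set consists of $N\ge2$ distinct inputs $X=\{x_i\}\subset B$ and arbitrary labels $Y\in\mathbb R^N$. Put $r(x)=\operatorname{dist}(x,X)$ and $q=\min(1,\min_{i\ne j}|x_i-x_j|)$.

Fix bias scales $\beta_1=1$ and $\beta_2,\dots,\beta_{L+1}\ge0$. With $\theta^l=[W^l,b^l]$ and $L\ge1$ hidden layers of width $m$, the network is

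$$u^0=(x,1),\quad h^l=\theta^lu^{l-1},\quad u^l=\big((h^l)_+/\sqrt m,\ \beta_{l+1}\big),\quad F_\theta=h^{L+1},\quad f_\theta=\alpha F_\theta,$$

where $\alpha=\sigma^{L+1}$. The choice $\beta_l=\sigma^{1-l}$ multiplies every weight and bias by $\sigma$, as in Eq. (1) of [WNN]. Given the data, the entries of $\theta_0$ are independent $\mathcal N(0,1)$.

The last-layer kernel and the NTK at $\theta_0$ are $\Psi(x,x')=u^L(x)\cdot u^L(x')$ and $\Phi(x,x')=\nabla_\theta F(x)\cdot\nabla_\theta F(x')$. We run GD on $|f_\theta(X)-Y|^2/2$ with a fixed positive step of at most $1/(\alpha^2\|\Phi(X,X)\|)$, and call the limit $f^{\rm NN}$. For a kernel $K$, the minimum-norm interpolant is $f^{\rm int}_K=K(\cdot,X)K(X,X)^{-1}Y$.

The infinite-width kernels are $\Sigma=\Sigma^{L+1}$ and $\Theta=\Theta^{L+1}$. Here $\Sigma^1=\Theta^1=1+x\cdot x'$, and with $\pi_l=\sqrt{\Sigma^l(x,x)\Sigma^l(x',x')}$ and $\vartheta_l=\arccos(\Sigma^l/\pi_l)$,

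$$\Sigma^{l+1}=\beta_{l+1}^2+\frac{\Sigma^l}2+\frac{\pi_l}{2\pi}(\sin\vartheta_l-\vartheta_l\cos\vartheta_l),\qquad \Theta^{l+1}=\Sigma^{l+1}+\frac{\pi-\vartheta_l}{2\pi}\Theta^l.\tag{2}$$

For signed measures we write $\nu(u)=\int u\,d\nu$, $\hat\nu(\xi)=\int e^{-i\xi\cdot y}d\nu$, $K[\mu,\nu]=\iint K\,d\mu\,d\nu$ and $K[\nu]=K[\nu,\nu]$. The error functional of $\Theta$-interpolation is

$$\mu_x=\delta_x-\sum_iw_i(x)\delta_{x_i},\qquad w(x)=\Theta(X,X)^{-1}\Theta(X,x).$$

The inverse exists by Lemma 2 below. The measure $\mu_x$ is $\Theta$-orthogonal to all measures on $X$, so it minimizes $\Theta[\cdot]$ over all choices of weights.

In the theorems, the inputs and the test point $x^*$ are independent draws from an atomless distribution $P$ on $B$. We use two conditions.

**(D)** For each $t\le1$, the support of $P$ can be covered by $Dt^{-k}$ balls of radius $t$. Either $k>3$, or $k=3$ and each ball of radius $t\le1$ centered on the support has mass at least $t^3/D$.

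**(M)** Condition (D) holds, and the support lies in an embedded $k$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^d$. The case $\mathcal M=\mathbb R^d$ is allowed.

Under (M), $p$ is the density of the absolutely continuous part of $P$ with respect to volume on $\mathcal M$. We set $\epsilon=N^{-1/k}$ and $s=(d+1)/2$. Constants $c,C>0$ depend only on $d,L,\beta,k,D$.

## 2 Related Work

Two lines of research bear on our results. The first studies wide networks. Lee et al. (2019) and Zhang et al. (2020) identify the initialization bias as the interpolation error of the initial function. Arora et al. (2019) suppress it by a small output multiplier, and Zhang et al. (2020) cancel it by an antisymmetric initialization. He et al. (2020) observe that its variance is at most the NTK posterior variance. That comparison yields a squared bias $O(N^{-1/k})$, against the true order $N^{-3/k}$.

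The closest work is Chen et al. (2024), who determine the smoothness of the initial function relative to the NTK. For noisy labels and early stopping they obtain the excess risk exponent $3/(d+3)$, with an upper bound for densities bounded above and below and a lower bound on the sphere. We treat the fully trained network, allow arbitrary densities and intrinsic dimension, and identify the limit itself. Our finite-width step adapts the techniques of Allen-Zhu et al. (2019), Arora et al. (2019) and Oymak & Soltanolkotabi (2019), and we claim no novelty for it.

The second line studies interpolation of a Gaussian field with a misspecified kernel. Stein (1999) computes asymptotic errors on lattices. Tuo & Wang (2020) give bounds for stationary Matérn kernels in terms of fill distance and mesh ratio; see also Sanz-Alonso (2026). Our kernels are nonstationary, and our samples have no controlled mesh ratio. Lemma 4 is a form of the screening effect (Stein, 2002).

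We borrow several further ideas. The singular expansions of ReLU kernels on the sphere are in Bietti & Bach (2021). Disjoint bumps at nearest-neighbor scale are used by Rakhlin & Zhai (2019), and the leave-one-out formula goes back at least to Dubrule (1983). Combining local Poisson limits with uniform integrability is the method of Penrose & Yukich (2003). The form of our limit parallels Zador's (1982) theorem on quantization.

## 3 The Distance between Wide NNs and Interpolating Kernel Methods

We first treat infinite width, where the problem is linear, and then pass to the trained finite network.

### 3.1 Linear case: The infinitely wide network

At infinite width, the bias divided by $\alpha$ is a centered Gaussian function with covariance

$$\mathcal C(x,x')=\Sigma[\mu_x,\mu_{x'}].$$

Its asymptotics depend on the singular parts of the two kernels. Put $\varrho_l=\sum_{j\le l}2^{j-1}\beta_j^2$ and

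$$Q_{l,x}(y)=\frac{|y|^2}{|x|^2+\varrho_l}-\frac{(x\cdot y)^2}{(|x|^2+\varrho_l)^2},$$

$$n_x=\frac1{2\pi}\sum_{l=1}^L2^{l-L}\Theta^l(x,x)\,Q_{l,x}^{1/2},\qquad \gamma_x=\frac1{3\pi2^L}\sum_{l=1}^L(|x|^2+\varrho_l)\,Q_{l,x}^{3/2}.\tag{3}$$

The generalized Fourier transforms of $-|y|$ and $|y|^3$ are positive multiples of $|\xi|^{-d-1}$ and $|\xi|^{-d-3}$ (Wendland, 2005, Thm. 8.16). Hence there are homogeneous functions $\omega_1\asymp|\xi|^{-d-1}$ and $\omega_3\asymp|\xi|^{-d-3}$, depending on $x$, with

$$-\iint n_x(y-z)\,d\nu\,d\nu=\int|\hat\nu|^2\omega_1,\qquad \iint\gamma_x(y-z)\,d\nu\,d\nu=\int|\hat\nu|^2\omega_3.\tag{4}$$

These hold for compactly supported measures that annihilate constants and affine functions, respectively.

Let $\mathcal E$ be the Hilbert space of real tempered distributions with $\hat\nu\in L^2(\omega_1)$. Let $\Pi\subset\mathbb R^d\setminus\{0\}$ be nonempty and locally finite. Write $\mathcal A(\Pi)$ for the set of finite sums $\delta_0-\sum_{y\in\Pi}a_y\delta_y$ of total mass zero. Let $\mu_\Pi$ be the element of least norm in its $\mathcal E$-closure, which is the limit of the minimizers over increasing finite subsets of $\Pi$. Define

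$$V_x(\Pi)=\int|\hat\mu_\Pi|^2\omega_3\in(0,\infty].$$

This is the squared error at the origin when a field with generalized covariance $\gamma_x$ is interpolated on $\Pi$ with the kernel $-n_x$. Homogeneity gives $V_x(t\Pi)=t^3V_x(\Pi)$.

Under (M), let $\Pi_x$ be a unit-intensity Poisson process on the tangent space $T_x\mathcal M$, and put

$$\kappa(x)=\mathbb EV_x(\Pi_x),\qquad \Lambda=\int_{\{p>0\}}\kappa\,p^{1-3/k}\,d{\rm vol}.$$

Then $\Lambda=\mathbb EV^*$, where $V^*=p(x^*)^{-3/k}V_{x^*}(\Pi_{x^*})$. We set $V^*=0$ when $x^*$ falls in the null set carrying the singular part of $P$.

**Theorem 1.** *(a) Under (D), $\mathbb E\,\mathcal C(x^*,x^*)\le CN^{-3/k}$.*

*(b) Under (M), $\Lambda$ is finite, and it is positive unless $P$ is singular. As $N\to\infty$, $N^{3/k}\mathcal C(x^*,x^*)\to V^*$ in distribution, and*

$$N^{3/k}\int\mathcal C(x,x)\,dP\to\Lambda,\qquad N^{3/k}\|\mathcal C\|_{L^2(P\otimes P)}\to0\qquad\text{in }L^1.$$

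The proof separates the scales of the initial function. Scales much larger than $\epsilon$ are interpolated almost perfectly on average. The error at the remaining scales is determined by nearby inputs. Four lemmas, proved in the Appendix, make this precise.

Let $\mathcal S^a$ be the class of functions $R(x,y)$, smooth for $y\ne0$, that satisfy $|\partial_x^I\partial_y^{I'}R|\le C_{I,I'}|y|^{a-|I'|}$ on bounded sets for all multi-indices.

**Lemma 1.** *There are kernels $\Theta_0,\Sigma_0$ of the form $c_1x\cdot x'+c_2$ such that*

$$(\Theta-\Theta_0)(x,x+y)\in-n_x(y)+\mathcal S^2,\qquad(\Sigma-\Sigma_0)(x,x+y)\in\gamma_x(y)+\mathcal S^4.$$

*Moreover, $\|\nu\|_{H^{-s}}^2\le C\,\Theta[\nu]$ for all signed measures $\nu$ on $B$, and $\Theta[\mu_x]\le Cr(x)$.*

The next lemma holds for every point set, which is why we need no assumption on the density.

**Lemma 2.** *Let $Z=\{z_i\}\subset B$ be finite, with at least two points. Let $r_i$ be the distance from $z_i$ to $Z\setminus\{z_i\}$, and let $\mu_i$ be the error functional at $z_i$ for interpolation on $Z\setminus\{z_i\}$. Then $\Theta(Z,Z)\succeq c\operatorname{diag}(r_i)$. Every Hilbert-space-valued $u\in H^s(\mathbb R^d)$ satisfies*

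$$\sum_i\|\mu_i(u)\|^2/r_i\le C\|u\|_{H^s}^2 .$$

Let $G$ be a Hilbert-space-valued feature map with $\langle G(x),G(x')\rangle=\Sigma(x,x')$. Then $\mathcal C(x,x')=\langle\mu_x(G),\mu_{x'}(G)\rangle$. Fix an even smooth function $\varphi^0$ supported in $B$, with integral one and vanishing moments of orders $1,\dots,d+3$. Put $\varphi=\varphi^0*\varphi^0$, $\varphi_\tau=\tau^{-d}\varphi(\cdot/\tau)$ and $G^\tau=G*\varphi_\tau$.

**Lemma 3.** *For $\tau\le1$ and every signed measure $\nu$ on $B$,*

$$\|\nu(G-G^\tau)\|^2\le C\tau^2\,\Theta[\nu].\tag{5}$$

*Under (D), $\mathbb E\,r(x^*)^{5/2}\le C\epsilon^{5/2}$, and there is $a=a(k)>0$ such that*

$$\mathbb E\|\mu_{x^*}(G^\tau)\|^2\le C\epsilon^3(\epsilon/\tau)^a\qquad(\epsilon\le\tau\le1).\tag{6}$$

For $M\ge1$ define

$$e_M(x)=\epsilon^{-3/2}\mu_x(G-G^{M\epsilon}),\qquad V_{x,M}(\Pi)=\int|\hat\mu_\Pi(\xi)|^2\,|1-\hat\varphi(M\xi)|^2\,\omega_3(\xi)\,d\xi .$$

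**Lemma 4.** *Fix $M$ and $x\in B$. Let $\epsilon\to0$ along any sequence. Let $X=X_\epsilon\subset B$ be finite sets such that the counting measure of $(X_\epsilon-x)/\epsilon$ converges vaguely to that of a nonempty locally finite set $\Pi\not\ni0$. Then $\|e_M(x)\|^2\to V_{x,M}(\Pi)$. If such a limit also exists at $x'\ne x$, then $\langle e_M(x),e_M(x')\rangle\to0$.*

*Proof of Theorem 1.* Put $e(x)=\epsilon^{-3/2}\mu_x(G)$. For $M\epsilon\le1$, Lemmas 1 and 3 give

$$\|e_M(x)\|^2\le CM^2r(x)/\epsilon,\qquad\mathbb E\|e(x^*)-e_M(x^*)\|^2\le CM^{-a}.\tag{7}$$

Taking $M=1$ proves (a). Together, (a) and (7) show that $\mathbb E\|e_M(x^*)\|^2\le C$ uniformly in $M$.

For (b), fix $M$. By Lebesgue differentiation on $\mathcal M$, $P$-almost every $x$ is of one of two types.

At points of the singular type, $t^{-k}P(x+tB)\to\infty$ as $t\to0$. There $r(x)/\epsilon\to0$ in probability, so $e_M(x)\to0$ in probability by (7).

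At the other points, $p(x)>0$ and $N P(x+\epsilon\,\cdot)$ converges vaguely to $p(x)$ times volume on $T_x\mathcal M$. For continuous compactly supported $g\ge0$, the Laplace functional of the rescaled sample is

$$\Big(1-\int\big(1-e^{-g((z-x)/\epsilon)}\big)\,dP(z)\Big)^N.$$

So $(X-x)/\epsilon$ converges in distribution to $p(x)^{-1/k}\Pi_x$. The same computation at two distinct points gives independent limits, since the two test functions eventually have disjoint supports.

We now use the extended continuous mapping theorem (van der Vaart & Wellner, 1996, Thm. 1.11.1). It states that $g_N(Z_N)\Rightarrow g(Z)$ if $Z_N\Rightarrow Z$ and $g_N(z_N)\to g(z)$ along all sequences and subsequences $z_N\to z$, for $z$ in a set of full probability. Lemma 4 verifies this hypothesis. For independent test points $x^*,x^{**}$ we obtain

$$\big(\|e_M(x^*)\|^2,\ \|e_M(x^{**})\|^2,\ \langle e_M(x^*),e_M(x^{**})\rangle\big)\Rightarrow(V_M^*,V_M^{**},0).$$

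Here $V^*_M$ is defined like $V^*$, with $V_{x,M}(p(x)^{-1/k}\Pi_x)$ in place of $V_x(p(x)^{-1/k}\Pi_x)$, and $V_M^{**}$ is an independent copy.

By (7) and Lemma 3, all three coordinates are bounded in $L^{5/2}$. Their moments of order at most two therefore converge. This gives

$$\int\|e_M\|^2dP\to\mathbb EV_M^*\ \text{ in }L^2,\qquad \mathbb E\iint\langle e_M(x),e_M(x')\rangle^2\,dP\,dP\to0.\tag{8}$$

In particular $\mathbb EV_M^*\le C$. The multiplier $|1-\hat\varphi(M\xi)|^2$ is bounded and tends to one for $\xi\ne0$. Fatou's lemma gives $\Lambda\le C$, and dominated convergence then gives $V_M^*\to V^*$ in $L^1$.

Replacing $e_M$ by $e$ changes both $\int\|e_M\|^2dP$ and the $L^2(P\otimes P)$ norm of the Gram kernel by at most

$$\|e-e_M\|_{L^2(P)}\big(\|e\|_{L^2(P)}+\|e_M\|_{L^2(P)}\big).$$

The expectation of this quantity is at most $CM^{-a/2}$. It also bounds $\mathbb E\big|\|e(x^*)\|^2-\|e_M(x^*)\|^2\big|$. Letting $N\to\infty$ and then $M\to\infty$ proves the three limits. Positivity follows from $V_x>0$. □

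### 3.2 General case: Training the finite network

For $\delta\in(0,1)$ put

$$\ell=\log(m/\delta),\qquad A=\|Y\|_\infty/\alpha+\sqrt\ell,\qquad\Delta_m=(N/q)^2A^3m^{-1/6}.$$

The width may be chosen after seeing the data.

**Theorem 2.** *(a) Assume (D) and $m\ge C(N/q)^4A^8$. With probability at least $1-3\delta$ over the data, the test point and the initialization, GD converges to zero loss and*

$$|f^{\rm NN}(x^*)-f_\Phi^{\rm int}(x^*)|\le C\sigma^{L+1}\Big(\frac{N^{-3/(2k)}}{\sqrt\delta}+\Delta_m\Big).$$

*(b) Assume (M). Let $N\to\infty$ with $P,L,\beta$ fixed, and let $\sigma>0$ depend on $N$ in any way. Suppose that $N^{3/(2k)}\Delta_m\to0$ in probability, with $\delta=1/N$. Then GD converges with probability tending to one, and*

$$\frac{N^{3/k}}{\sigma^{2L+2}}\,\|f^{\rm NN}-f_\Phi^{\rm int}\|^2_{L^2(P)}\longrightarrow\Lambda\quad\text{in probability,}\tag{9}$$

$$\frac{N^{3/(2k)}}{\sigma^{L+1}}\big(f^{\rm NN}-f_\Phi^{\rm int}\big)(x^*)\longrightarrow\sqrt{V^*}\,\mathsf Z\quad\text{in distribution,}\tag{10}$$

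*where $\mathsf Z$ is standard normal and independent of $V^*$.*

The width condition in (b) holds, for example, if $m\ge(N/q)^{16}A^{18}$. If $P$ has a bounded density on $\mathcal M$, a union bound gives $q\ge1/N$ with probability tending to one.

The connection with Sect. 3.1 is the function $\mathcal B(x)=\mu_x(F_{\theta_0})$, which is linear in the output layer. Given the data and the hidden layers, it is centered Gaussian with covariance $\mathcal C_m(x,x')=\Psi[\mu_x,\mu_{x'}]$.

**Lemma 5.** *Fix the data and let $m\ge C(N/q)^4A^8$. With probability at least $1-\delta$, GD converges to zero loss and, for all $x,x'\in B$,*

$$|f^{\rm NN}-f^{\rm int}_\Phi-\alpha\mathcal B|(x)+|f_\Phi^{\rm int}-f_\Theta^{\rm int}|(x)\le C\alpha\Delta_m,\qquad|\mathcal C_m-\mathcal C|(x,x')\le C\Delta_m^2/\ell .$$

*Proof of Theorem 2.* Write $\mathcal B(x^*)=\mathcal C_m(x^*,x^*)^{1/2}\mathsf Z$, with $\mathsf Z$ independent of the data, $x^*$ and the hidden layers. On the event of Lemma 5,

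$$|\mathcal B(x^*)|\le\mathcal C(x^*,x^*)^{1/2}|\mathsf Z|+C\Delta_m|\mathsf Z|/\sqrt\ell.$$

By Thm. 1(a) and Markov's inequality, the first term is at most $CN^{-3/(2k)}/\sqrt\delta$ with probability $1-\delta$. The second is at most $C\Delta_m$ with probability $1-\delta$. This proves (a).

In (b), the hypothesis of Lemma 5 holds with probability tending to one. The same representation and Thm. 1(b) give (10). Conditionally, $\|\mathcal B\|^2_{L^2(P)}$ has mean $\int\mathcal C_m(x,x)dP$ and variance $2\|\mathcal C_m\|^2_{L^2(P\otimes P)}$. By Lemma 5 and Thm. 1(b), these are $(\Lambda+o_P(1))N^{-3/k}$ and $o_P(N^{-6/k})$. Chebyshev's inequality gives (9). □

Decay in $N$ cannot hold at every point of the ball. Suppose the data lie in a hyperplane and $x$ does not. Since $\Sigma\succeq4^{-L}(1+x\cdot x')$ (App. A), testing $\mu_x$ on an affine function that vanishes on the hyperplane bounds $\mathcal C(x,x)$ from below, uniformly in $N$.

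## 4 Implications for Neural Networks

We now read off the effect of the architecture and the data, and then turn to the test loss.

### 4.1 Dependence on depth and input distribution

Let $\Pi$ be a unit Poisson process in $\mathbb R^k$, and form $\mu_\Pi$ with the Euclidean norm in place of $n_x$. Define

$$c_k=\frac{6\,\Gamma(\frac{k+3}2)}{\pi^{(k+1)/2}}\ \mathbb E\int_{\mathbb R^k}|\hat\mu_\Pi(\xi)|^2|\xi|^{-k-3}d\xi .$$

The prefactor makes this the mean of $V$ for $\gamma(y)=|y|^3$.

**Theorem 3.** *For integers $k\ge3$, $0<c_k<\infty$. If $\mathcal M$ lies in the unit sphere, then*

$$\Lambda=\frac{c_k}{3\pi2^L}\sum_{l=1}^L\frac1{\sqrt{1+\varrho_l}}\ \int_{\{p>0\}}p^{1-3/k}\,d{\rm vol}.$$

*If $\mathcal M=\mathbb R^d$ and $\beta_l=0$ for $2\le l\le L$, then*

$$\Lambda=\frac{c_d\,L}{3\pi2^L}\int_{\{p>0\}}(1+|x|^2)^{-\frac{d+3}{2d}}\,p(x)^{1-3/d}\,dx.$$

*Proof.* For $\Pi\subset T_x\mathcal M$, the function $\hat\mu_\Pi$ is constant in the normal directions. Integrating these out in (4) shows that $V_x(\Pi)$ depends only on the restrictions of $n_x$ and $\gamma_x$ to $T_x\mathcal M$. Multiplying $n_x$ by a constant does not change $\mu_\Pi$.

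On the sphere, $Q_{l,x}(y)=|y|^2/(1+\varrho_l)$ for tangent $y$, so (3) gives the first formula. Applying Thm. 1 to the uniform distribution on $S^k$ shows $0<c_k<\infty$.

In the second case, all $Q_{l,x}$ equal one form $Q$ of determinant $(1+|x|^2)^{-d-1}$. In coordinates where $Q$ is Euclidean, $\Pi_x$ has intensity $(1+|x|^2)^{(d+1)/2}$. The formula follows from (3) and the scaling of $V_x$. □

Take normalized inputs and $\sigma^2=2$. With biases in the first layer only, the coefficient $\alpha^2\Lambda$ is exactly proportional to $L$. With the biases of [WNN] we have $\varrho_l=l$, and it grows like $\sqrt L$. By Hölder's inequality, the uniform distribution has the largest coefficient among all distributions on a given compact submanifold of the sphere with $k\ge4$.

### 4.2 The test loss splits into two terms

Let $(x^*,y^*)$ have input marginal $P$ and $\mathbb E|y^*|^2<\infty$. Let $L^{\rm NN}_{\rm test}$ and $L^{\rm int}_{\rm test}$ be the values of $\frac12\mathbb E_{x^*,y^*}(f(x^*)-y^*)^2$ at $f^{\rm NN}$ and $f_\Phi^{\rm int}$. Theorems 3 and 4 of [WNN] compare these losses by inequalities. We obtain an asymptotic identity.

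**Theorem 4.** *In the setting of Thm. 2(b), suppose that $P$ is not singular. Then, for arbitrary training labels,*

$$L_{\rm test}^{\rm NN}=(1+o_P(1))\Big(L_{\rm test}^{\rm int}+\tfrac12\Lambda\,\sigma^{2L+2}N^{-3/k}\Big).$$

*Proof.* Work in $L^2$ of the test distribution. Put $g=f_\Theta^{\rm int}(x^*)-y^*$ and $t=\alpha N^{-3/(2k)}$. By Lemma 5, the errors of the kernel method and the network are $g+o_P(t)$ and $g+\alpha\mathcal B+o_P(t)$.

The function $g$ does not depend on the initialization. So $\langle g,\alpha\mathcal B\rangle$ is conditionally centered Gaussian, with variance at most

$$\alpha^2\|g\|^2\|\mathcal C_m\|_{L^2(P\otimes P)}=o_P(1)\,\|g\|^2t^2.$$

Also $\|\alpha\mathcal B\|^2=(\Lambda+o_P(1))t^2$. Hence $2L^{\rm int}_{\rm test}=\|g\|^2$ and $2L^{\rm NN}_{\rm test}=\|g\|^2+\Lambda t^2$, both up to $o_P(\|g\|^2+t^2)$. Since $\Lambda>0$, the claim follows. □

The ratio of the two losses therefore tends to one exactly when $\sigma^{2L+2}N^{-3/k}=o_P(L^{\rm int}_{\rm test})$. At fixed $\sigma$, no target is learned faster than $N^{-3/k}$ in this regime, however smooth it is.

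## 5 Discussion

The initialization bias of a wide ReLU network has a deterministic asymptotic size, set by an interpolation problem on a Poisson process. When $\Lambda>0$, the network and the kernel method merge in $L^2(P)$ precisely when $\sigma^{L+1}=o(N^{3/(2k)})$. The initialization scale may thus even grow with the sample size.

Several limits remain. Dimensions $k\le2$ are not covered, and $k=3$ needs a lower mass bound. We have no closed form for $c_k$ and no rate in (9), and we report no experiments. Our sufficient widths are large, and the smallest width at which (9) holds is open.

## References

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous [WNN]. Wide neural networks are interpolating kernel methods: Impact of initialization on generalization. Manuscript.

S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

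M. Belkin, S. Ma, S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018.

A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.

O. Dubrule. Cross validation of kriging in a unique neighborhood. *Mathematical Geology*, 1983.

B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. *NeurIPS*, 2020.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

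M. Penrose, J. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 2003.

A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

D. Sanz-Alonso. Non-asymptotic analysis of Matérn regression: The roles of target and kernel lengthscales. arXiv:2608.22553, 2026.

M. Stein. *Interpolation of Spatial Data*. Springer, 1999.

M. Stein. The screening effect in kriging. *Annals of Statistics*, 2002.

R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations: Robustness and experimental designs. *JMLR*, 2020.

A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 1982.

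Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.

# Appendix

## A Lemma 1

Let $h$ be a centered Gaussian field with covariance $\Sigma^l$. Then

$$\Sigma^{l+1}=\beta_{l+1}^2+\mathbb E\,h(x)_+h(x')_+,\qquad \frac{\pi-\vartheta_l}{2\pi}=\mathbb P(h(x)>0,\ h(x')>0).$$

The two terms of $h_+=h/2+|h|/2$ are uncorrelated, so $\Sigma^{l+1}\succeq\Sigma^l/4$. Thus $\Sigma^l\succeq4^{1-l}(1+x\cdot x')$, and $0<\vartheta_l<\pi$ for $x\ne x'$.

*Expansions.* The Leibniz and chain rules give $\mathcal S^a\mathcal S^b\subset\mathcal S^{a+b}$ and show that smooth functions preserve $\mathcal S^0$. They also give $R^t\in\mathcal S^{at}$ if $R\in\mathcal S^a$ and $R\ge c|y|^a$ on bounded sets.

Write $x'=x+y$. Suppose that $\Sigma^l=2^{1-l}(x\cdot x'+\varrho_l)+R_l$ with $R_l\in\mathcal S^3$, which holds with $R_1=0$. Taylor expansion gives $1-\cos\vartheta_l\in Q_{l,x}/2+\mathcal S^3$. For $\vartheta<\pi$, $\vartheta^2$ is a smooth function of $1-\cos\vartheta$ with derivative $2$ at zero. Hence $\vartheta_l^2\in Q_{l,x}+\mathcal S^3$, and

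$$\vartheta_l-Q_{l,x}^{1/2}=\frac{\vartheta_l^2-Q_{l,x}}{\vartheta_l+Q_{l,x}^{1/2}}\in\mathcal S^2.$$

Since $\sin\vartheta-\vartheta\cos\vartheta$ equals $\vartheta^3/3$ plus a smooth multiple of $\vartheta^5$, (2) yields

$$R_{l+1}\in\tfrac12R_l+\frac{2^{1-l}(|x|^2+\varrho_l)}{6\pi}Q_{l,x}^{3/2}+\mathcal S^4.$$

This closes the induction and gives $\gamma_x$. In the recursion for $\Theta^l$, each step halves the singular term of order one and adds $-\Theta^l(x,x)Q_{l,x}^{1/2}/(2\pi)$, modulo $\mathcal S^2$. This gives $n_x$.

It follows that $\Theta[\delta_x-\delta_{x'}]\le C|x-x'|$ on $B$. Minimality gives $\Theta[\mu_x]\le Cr(x)$.

*Sobolev bound.* The kernel $(\pi-\vartheta_l)/(2\pi)-1/4$ is a covariance, and $\Theta^1\succeq1$. By the Schur product theorem, $\Theta\succeq c(\pi-\vartheta_1)$.

Let $\nu_e$ be the image of $\nu$ under $x\mapsto e\cdot x$. For Gaussian $(W,b)$, the ratio $b/|W|$ is independent of $W/|W|$ and has a positive continuous density. Hence

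$$\Theta[\nu]\ge c\,\mathbb E\,\nu(\{W\cdot x+b>0\})^2\ge c\int_{S^{d-1}}\int_{-2}^2\nu_e((t,\infty))^2\,dt\,de .$$

Take $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Then $\nu_e(v)=\int(\chi v)'(t)\,\nu_e((t,\infty))\,dt$, so the inner integral is at least $c\|\nu_e\|^2_{H^{-1}}$. Since $\hat\nu_e(t)=\hat\nu(te)$, polar coordinates give

$$\Theta[\nu]\ge c\int|\hat\nu|^2(1+|\xi|^2)^{-1}|\xi|^{1-d}d\xi\ge c\|\nu\|^2_{H^{-s}}.\qquad\square$$

## B Lemma 2

Let $\chi_i=\chi((\cdot-z_i)/r_i)$, where $\chi$ is smooth, supported in $B/3$, and $\chi(0)=1$. The supports are disjoint. For integers $j\ge0$ we therefore have

$$\Big\|\sum_ia_i\chi_i\Big\|_{H^j}^2\le C_j\sum_ia_i^2r_i^{d-2j}.$$

Complex interpolation between $j=0$ and $j=d+1$ gives $\|\sum a_i\chi_i\|^2_{H^s}\le C\sum a_i^2/r_i$.

Test $\nu=\sum\nu_i\delta_{z_i}$ against this function with $a_i=r_i\nu_i$. Lemma 1 gives $\sum r_i\nu_i^2\le C\Theta[\nu]$, which is the first claim.

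For the second claim it suffices to treat scalar $u$ and sum over coordinates. Put $K=\Theta(Z,Z)$ and $(\nu_i)=K^{-1}u(Z)$. Then $\Theta[\nu]=\nu(u)\le C\|u\|_{H^s}\Theta[\nu]^{1/2}$.

By orthogonality, $\mu_i=\sum_j(K^{-1})_{ij}\delta_{z_j}/(K^{-1})_{ii}$. Hence $\mu_i(u)=\Theta[\mu_i]\nu_i$. Since $\Theta[\mu_i]\le Cr_i$,

$$\sum_i\mu_i(u)^2/r_i\le C\sum_ir_i\nu_i^2\le C\Theta[\nu]\le C\|u\|^2_{H^s}.\qquad\square$$

## C Lemma 3

*One scale.* Let $\varphi^\pm=\varphi^0_{\tau/2}\pm\varphi^0_\tau$ and $U=G*\varphi^-$. Then

$$D^\tau:=G^{\tau/2}-G^\tau=U*\varphi^+.$$

The function $\varphi^-$ annihilates polynomials of degree at most $d+3$, and hence $\Sigma_0$. On bounded sets,

$$|\langle U(y),U(z)\rangle|\le C\tau^3(1+|y-z|/\tau)^{-d-1}.\tag{11}$$

For $|y-z|\le4\tau$ this follows from $\Sigma-\Sigma_0\in\mathcal S^3$. Otherwise, Taylor expansion to order $d+3$ in the second argument leaves a remainder $C\tau^{d+4}|y-z|^{-d-1}$.

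We have $\nu(D^\tau)=\int(\nu*\varphi^+)U$. Schur's test, Plancherel's theorem and Lemma 1 give

$$\|\nu(D^\tau)\|^2\le C\tau^{d+3}\|\nu*\varphi^+\|_{L^2}^2\le C\tau^{d+3-2s}\|\nu\|^2_{H^{-s}}\le C\tau^2\Theta[\nu].\tag{12}$$

Since $G$ is continuous, $G-G^\tau=\sum_{j\ge0}D^{2^{-j}\tau}$. Summing (12) proves (5).

*Leaving one point out.* Let $Z=X\cup\{x^*\}$, with $r_i,\mu_i$ as in Lemma 2. By exchangeability, an expectation at $x^*$ equals the expected average of the corresponding quantity over $Z$.

The points with $r_i>t$ are $t$-separated, so there are at most $Ct^{-k}$ of them. The $i$-th largest radius is therefore at most $Ci^{-1/k}$. This gives $\mathbb Er(x^*)^{5/2}\le C\epsilon^{5/2}$ and $\sum_{r_i>t}r_i\le Ct^{1-k}$.

Choose a cutoff $\chi$ equal to one on $Z$, supported in its $\tau$-neighborhood, with $|\partial^I\chi|\le C_I\tau^{-|I|}$. Its support has volume at most $C\tau^{d-k}$. By (11), $\|\partial^ID^\tau\|\le C_I\tau^{3/2-|I|}$ there. Interpolating between integer orders gives

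$$\|\chi D^\tau\|_{H^s}^2\le C\tau^{3-2s+d-k}=C\tau^{2-k}.\tag{13}$$

Use Lemma 2 and (13) for the points with $r_i\le t$. Use (12) and $\Theta[\mu_i]\le Cr_i$ for the others. With $r=r(x^*)$, this gives

$$\mathbb E\|\mu_{x^*}(D^\tau)\|^2\le Ct\,\tau^{2-k}/N+C\tau^2\,\mathbb E[r\mathbf 1_{r>t}].\tag{14}$$

If $k>3$, take $t=\tau$. The right side is at most $C\tau^{3-k}/N=C\epsilon^3(\epsilon/\tau)^{k-3}$.

If $k=3$, the mass bound gives $\mathbb P(r>t)\le e^{-cNt^3}$, and hence $\mathbb E[r\mathbf 1_{r>t}]\le C\epsilon^6/t^5$. With $t=\sqrt{\tau\epsilon}$, the right side of (14) is at most $C\epsilon^3(\epsilon/\tau)^{1/2}$.

Finally, $G^\tau=D^{2\tau}+D^{4\tau}+\dots+D^{\tau_0}+G^{\tau_0}$, where $\tau_0=2^j\tau\in(1/2,1]$. The last term has bounded derivatives on bounded sets, so it also satisfies (12)–(14) at scale $\tau_0$. Minkowski's inequality and a geometric sum give (6). □

## D Lemma 4

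Let $\mathcal G$ consist of the functions in $C_c^\infty(\mathbb R^d)$ whose moments of order at most $d+3$ vanish. This space is dense in $\mathcal E$. Indeed, functions with Fourier transform in $C_c^\infty(\mathbb R^d\setminus0)$ are dense. Each is a high power of the Laplacian applied to a Schwartz function, and that function can be cut off.

**Step 1: truncation.** We show that every $\mu\in\mathcal E$ of the form $\delta_0-\sum_{y\in\Pi}a_y\delta_y$, with the sum possibly infinite, lies in the closure of $\mathcal A(\Pi)$.

Fix $\chi\in C_c^\infty$ equal to one on $2B$. For Schwartz $u$,

$$\|\chi\,(u-u(0))\|_{H^s}\le C\|u\|_{\dot H^s}.\tag{15}$$

To see this, split $u$ at frequency one. The high part has $H^s$ norm at most $C\|u\|_{\dot H^s}$, and $s>d/2$ controls its value at zero. Each derivative of positive order of the low part is bounded by $C\|u\|_{\dot H^s}$, because $\int_{|\xi|\le1}|\xi|^{2-2s}d\xi<\infty$.

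Fix $y_1\in\Pi$, and put $\chi_R=\chi((\cdot-y_1)/R)$ and

$$T_R\mu=\chi_R\mu-\mu(\chi_R)\delta_{y_1}.$$

Then $(T_R\mu)(u)=\mu(\chi_R(u-u(y_1)))$. The norm of $\mathcal E$ is equivalent to the dual norm of $\dot H^s$. By (15) and scaling, the operators $T_R$ are uniformly bounded on $\mathcal E$. They eventually fix each element of $\mathcal G$, so $T_R\mu\to\mu$. For our $\mu$ and large $R$, $T_R\mu\in\mathcal A(\Pi)$.

**Step 2: distant inputs do not lower the energy.** Use coordinates $x+\epsilon y$. Let $\mu_\epsilon$ be $\mu_x$ in these coordinates, and put $\Theta_\epsilon(y,z)=\epsilon^{-1}\Theta(x+\epsilon y,x+\epsilon z)$. We claim that

$$\liminf\Theta_\epsilon[\mu_\epsilon]\ge\|\mu_\Pi\|_{\mathcal E}^2.\tag{16}$$

Pass to a subsequence attaining the lower limit. Lemma 1 gives

$$\int|\hat\mu_\epsilon|^2(\epsilon^2+|\xi|^2)^{-s}d\xi\le C\Theta_\epsilon[\mu_\epsilon]\le Cr(x)/\epsilon=O(1).$$

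A further subsequence converges weakly in $H^{-s}$ to some $\mu$. Lower semicontinuity for each fixed weight $(t^2+|\xi|^2)^{-s}$, followed by $t\downarrow0$, shows that $\mu\in\mathcal E$.

Each point of $\Pi$ is approached by exactly one rescaled input. Testing with bumps shows that the corresponding weights converge and that $\mu$ has the form in Step 1. Thus $\|\mu\|_{\mathcal E}\ge\|\mu_\Pi\|_{\mathcal E}$.

Take $g\in\mathcal G$, and write $(\Theta-\Theta_0)(z,z+v)=R(z,v)$ with $R\in\mathcal S^1$. Since $g$ annihilates $\Theta_0$,

$$v_\epsilon(y):=\int\Theta_\epsilon(y,z)g(z)\,dz=\int\epsilon^{-1}R(x+\epsilon y,\epsilon v)\,g(y+v)\,dv.$$

Derivatives in $y$ fall on $g$ or on the first argument of $R$, and these operations preserve $\mathcal G$ and $\mathcal S^1$. So $v_\epsilon$ and its derivatives converge pointwise to those of $-n_x*g$, and they are bounded for bounded $y$. For large $y$ in the support of $\chi(\epsilon\,\cdot)$, Taylor expansion in $v$ and the vanishing moments bound them by a constant times $|y|^{-d-3}$.

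Dominated convergence gives $\chi(\epsilon\,\cdot)v_\epsilon\to-n_x*g$ in every $H^j$. The cutoff equals one on the support of $\mu_\epsilon$. Therefore

$$\Theta_\epsilon[\mu_\epsilon]\ge2\Theta_\epsilon[\mu_\epsilon,g]-\Theta_\epsilon[g]\longrightarrow2\langle\mu,g\rangle_{\mathcal E}-\|g\|_{\mathcal E}^2.$$

Taking the supremum over $g$ proves (16).

**Step 3: comparison with a local rule.** Take $\nu\in\mathcal A(\Pi)$. Let $\nu_\epsilon$ put the same weights on $0$ and on the corresponding rescaled inputs. Its total mass is zero, so $\Theta_0$ contributes $O(\epsilon)$ to $\Theta_\epsilon[\nu_\epsilon]$. Lemma 1 gives $\Theta_\epsilon[\nu_\epsilon]\to\|\nu\|^2_{\mathcal E}$. By orthogonality and (16),

$$\limsup\Theta_\epsilon[\nu_\epsilon-\mu_\epsilon]=\limsup\big(\Theta_\epsilon[\nu_\epsilon]-\Theta_\epsilon[\mu_\epsilon]\big)\le\|\nu\|_{\mathcal E}^2-\|\mu_\Pi\|_{\mathcal E}^2.$$

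Define $e^\nu$ like $e_M(x)$, with $\nu_\epsilon$ in place of $\mu_\epsilon$. By (5),

$$\limsup\|e_M(x)-e^\nu\|^2\le CM^2\big(\|\nu\|_{\mathcal E}^2-\|\mu_\Pi\|_{\mathcal E}^2\big).\tag{17}$$

The measures $\nu_\epsilon-\nu_\epsilon*\varphi_M$ have uniformly bounded support and total variation. They annihilate polynomials of degree at most $d+3$. Lemma 1 and (4) give

$$\|e^\nu\|^2\to\int|\hat\nu|^2\,|1-\hat\varphi(M\xi)|^2\,\omega_3 .$$

This quadratic form is continuous on $\mathcal E$, since $|1-\hat\varphi(M\xi)|\le CM|\xi|$. Letting $\nu\to\mu_\Pi$ in (17) proves the first assertion.

For $x'\ne x$, construct $e^{\nu'}$ in the same way. The kernel $\Sigma$ is smooth near $(x,x')$, so the vanishing moments give $\langle e^\nu,e^{\nu'}\rangle=O(\epsilon^{-3}\epsilon^{d+4})\to0$. Applying (17) at both points proves the second assertion. □

## E Lemma 5

Divide the labels by $\alpha$ and multiply the step by $\alpha^2$. We may then assume $\alpha=1$, with step $\eta\le1/\|\Phi(X,X)\|$. Put

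$$K=\sqrt{N/q},\qquad R=C_1KA,\qquad\tau=(R^2/m)^{1/3},$$

with $C_1$ chosen in Step 3. The width condition gives $\ell/m\le\tau\le1$.

Let $D^l$ be the diagonal matrix of ReLU gates. Backpropagation reads

$$g^{L+1}=1,\qquad g^l=m^{-1/2}D^l(W^{l+1})^{\top}g^{l+1},\qquad\nabla_{\theta^l}F=g^l(u^{l-1})^\top.$$

**Step 1: initialization.** Let $\mathcal N\supset X$ be a $1/m$-net of $B$ with at most $(3m)^d+N$ points. With probability $1-\delta$, the following hold at $\theta_0$ for all layers and all $x,x'\in\mathcal N$:

1. $\|\theta^l\|_{\rm op}\le C\sqrt m$ and $|F(x)|\le C\sqrt\ell$.
2. $|u^{l-1}(x)\cdot u^{l-1}(x')-\Sigma^l(x,x')|\le C\sqrt{\ell/m}$.
3. At most $Cm\tau$ entries of $h^l(x)$ lie in $[-\tau,\tau]$.
4. $\|(W^{l+1})^\top g^{l+1}(x)\|_\infty\le C\sqrt\ell$.
5. $|\Phi-\Theta|(x,x')\le C(\ell/m)^{1/4}$.

Each estimate below can be given failure probability $e^{-C'\ell}$ with $C'$ as large as needed, so a union bound applies.

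Item 1 consists of standard Gaussian bounds. Given the earlier layers, the pairs $(h^l_j(x),h_j^l(x'))$ are i.i.d. Gaussian. The map from their covariance to $\mathbb E\,h_+h'_+$ is Lipschitz when the variances lie in a compact subset of $(0,\infty)$. Bernstein's inequality and induction give items 2 and 3. Since $\arccos$ is $\frac12$-Hölder, they also give

$$m^{-1}\operatorname{tr}D^l(x)D^l(x')=\frac{\pi-\vartheta_l}{2\pi}+O((\ell/m)^{1/4}).\tag{18}$$

For items 4 and 5, let $E$ project onto the span of $h^l(x)_+$ and $h^l(x')_+$. Write $W^{l+1}=W^{l+1}E+\tilde W(I-E)$, where $\tilde W$ is Gaussian and independent of $W^{l+1}E$ and of the other parameters. It is then independent of the gates and of $g^{l+1}$ at both inputs. For $g=g^{l+1}$ at either input,

$$(W^{l+1})^\top g=\tilde W^\top g+E(W^{l+1}-\tilde W)^\top g.$$

The last term has norm at most $C\sqrt\ell$. Indeed, let $v$ be one of at most two orthonormal basis vectors of the range of $E$. Then $g\cdot\tilde Wv$ is conditionally Gaussian with bounded variance. Also $g\cdot W^{l+1}v$ is linear in $W^{L+1}$, with a coefficient vector that depends only on the hidden layers and is bounded by item 1.

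Gaussian tails for $\tilde W^\top g$ now give item 4. Bernstein's inequality gives

$$g^l(x)\cdot g^l(x')=g^{l+1}(x)\cdot g^{l+1}(x')\ m^{-1}\operatorname{tr}D^l(x)D^l(x')+O(\sqrt{\ell/m}).$$

Together with (18), item 2 and (2), this proves item 5.

**Step 2: stability.** Let $|\theta-\theta_0|\le R$ and $|x-\bar x|\le1/m$, with $\bar x\in\mathcal N$. A subscript $0$ denotes values at $(\theta_0,\bar x)$.

Item 1 gives $|h^l-h^l_0|\le CR$. By item 3, at most $Cm\tau+CR^2/\tau^2\le Cm\tau$ gates change in each layer. By item 4,

$$|g^l-g_0^l|\le C\sqrt{\tau\ell}+CR/\sqrt m+C|g^{l+1}-g_0^{l+1}|.$$

Hence $|\nabla F_\theta(x)-\nabla F_{\theta_0}(\bar x)|\le\zeta/2$, where

$$\zeta=CK^{1/3}A^{4/3}m^{-1/6}.$$

It follows that $|\nabla F_\theta-\nabla F_{\theta_0}|\le\zeta$ on $B$ and $|\Phi-\Theta|\le C\zeta$ on $B\times B$.

Let $J$ be the initial Jacobian on $X$. Lemma 2, item 5 and the width condition give

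$$\lambda:=\lambda_{\min}(JJ^\top)\ge cq,\qquad\zeta\sqrt N\le\sqrt\lambda/20.$$

**Step 3: convergence.** Let $\rho_t=F_{\theta_t}(X)-Y$ and $p_t=|J^\top\rho_t|\ge\sqrt\lambda|\rho_t|$. Since $|\rho_0|\le C\sqrt NA$, we can choose $C_1$ so that $R\ge6|\rho_0|/\sqrt\lambda$.

Along a parameter segment, $F$ is continuous and piecewise polynomial. Its derivative is given almost everywhere by backpropagation, because a preactivation that vanishes on an interval has derivative zero there. Thus

$$\rho_{t+1}=\rho_t-\eta\bar J_tJ_t^\top\rho_t,$$

where $J_t$ is the current Jacobian and $\bar J_t$ is its average over the step. While the step stays within distance $R$ of $\theta_0$, both differ from $J$ by at most $\sqrt\lambda/20$. Then

$$|\rho_{t+1}|^2\le|\rho_t|^2-\eta p_t^2\Big[2\big(1-\tfrac2{20}-\tfrac1{400}\big)-1.05^4\Big]\le|\rho_t|^2-\eta p_t^2/2.$$

Consequently $\eta p_t\le4(|\rho_t|-|\rho_{t+1}|)/\sqrt\lambda$.

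The path traveled so far has length at most $4.2|\rho_0|/\sqrt\lambda$. The next step has length at most $1.05|\rho_0|/\sqrt\lambda$. By induction, every step stays within distance $R$, and $\sum_t\eta p_t\le R$. So $\theta_t$ converges and $\rho_t\to0$.

**Step 4: the limit.** Put $b=-\eta\sum_t\rho_t$. Then

$$|\theta_\infty-\theta_0-J^\top b|\le\zeta\sqrt N\sum_t\eta|\rho_t|\le C\zeta KR.$$

By Step 2, uniformly on $B$,

$$f^{\rm NN}=F_{\theta_0}+\Phi(\cdot,X)b+O(\zeta K^2A).\tag{19}$$

Let $w^\Phi(x)=\Phi(X,X)^{-1}\Phi(X,x)$. We have $\lambda|w^\Phi|^2\le\Phi(x,x)\le C$, so $\|w^\Phi\|_1\le CK$. Likewise $\|w\|_1\le CK$. The identity

$$w^\Phi-w=\Phi(X,X)^{-1}\big[(\Phi-\Theta)(X,x)-(\Phi-\Theta)(X,X)\,w\big]$$

gives $\|w^\Phi-w\|_1\le CK^3\zeta$. Hence $|f_\Phi^{\rm int}-f_\Theta^{\rm int}|\le CK^3A\zeta$.

Apply $\delta_x-\sum_iw_i^\Phi\delta_{x_i}$ to (19). It annihilates $\Phi(\cdot,X)b$ and maps $f^{\rm NN}$ to $f^{\rm NN}(x)-f_\Phi^{\rm int}(x)$. Replacing $w^\Phi$ by $w$ in the term containing $F_{\theta_0}$ gives

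$$|f^{\rm NN}-f^{\rm int}_\Phi-\mathcal B|\le CK^3A\zeta\le C\Delta_m.$$

Finally, $u^L$ is $C$-Lipschitz in $x$ by item 1. Item 2 therefore gives $|\Psi-\Sigma|\le C\sqrt{\ell/m}$ on $B\times B$, and

$$|\mathcal C_m-\mathcal C|\le CK^2\sqrt{\ell/m}\le C\Delta_m^2/\ell.\qquad\square$$
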